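# Limits of Approximate Bayesian Computation of Bézier Simplices on Polynomial Fronts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka, Sannai, Kobayashi and Hamada proposed fitting Bézier simplices to Pareto fronts by Wasserstein approximate Bayesian computation (WABC). They proved that a threshold $\delta$ causes a bias of order $\delta^2$ when the likelihood is smooth. The Bézier likelihood is singular, and we show that no fixed power of $\delta$ can replace $\delta^2$ for it. Fix a Gaussian prior on Bézier curves of degree $D\ge3$ and $n>2D$ distinct points on a parabola, and let $\delta\to0$. We find the exact order of the acceptance probability for every $D$. An explicit quadratic function of the control points has bias of exact order $\delta^{2/3}$ for $D=3$, and $1/\log(1/\delta)$ for $D=7,12,17,\dots$. For every number of objectives $M\ge2$, we also construct a quartic Bézier simplex such that WABC, given any sufficiently large noise-free sample from it, almost surely concentrates away from its distribution as $\delta\to0$.

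## 1 Introduction

A solver for a problem with $M$ conflicting objectives returns finitely many points of its Pareto front. Kobayashi et al. (2019) recover the whole front by fitting a Bézier simplex to these points. Tanaka et al. (2021) made this model probabilistic and fitted it by WABC, which keeps a random Bézier simplex when a sample from it is within Wasserstein distance $\delta$ of the data.

Three earlier results describe ABC at small thresholds. Barber et al. (2015) proved a bias of order $\delta^2$ for sufficient summary statistics. Bernton et al. (2019) proved that WABC converges to the posterior. Tanaka et al. (2021) obtained the $\delta^2$ bias and the acceptance rate of WABC. All three assume a continuous or smooth density, whereas a Bézier simplex puts its mass on a hypersurface. So they leave open how WABC behaves on the Bézier model itself.

We study this question for exact data on polynomial fronts, with the sample and the prior fixed. This includes Schaffer's problem with $D=3$, the first benchmark of Tanaka et al. We make the following contributions.

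- In Section 3.1, for parabolic fronts and every $D\ge3$, we determine the acceptance probability up to constant factors (Theorem 2).
- In Section 3.2, for the same fronts, we prove lower bounds on the bias. They are sharp for $D=3$ and for $D\equiv2\pmod5$, where the rate is logarithmic (Theorem 3).
- In Section 3.3, we show that WABC can concentrate on wrong distributions in a well-specified model, for every $M\ge2$ (Theorems 4 and 5).

The underlying mechanism is familiar from singular learning theory. There, volumes of nearly optimal parameters behave like a power times a power of a logarithm (Watanabe, 2009), and posteriors favor the most singular optima (see also Jin, 2026). The exponents must be computed model by model, as Aoyagi and Watanabe (2005) did for reduced rank regression. We know of no earlier computation for the present model. Our main algebraic step adapts the Wronskian argument behind the Mason–Stothers theorem (Stothers, 1981; Mason, 1984).

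## 2 Bézier Simplex Fitting

### 2.1 Bayesian model

A Bézier simplex of degree $D$ is a polynomial map $\mathbf b_\theta:\Delta^{M-1}\to\mathbb R^M$ of degree at most $D$. Its control points $\theta$ are its coefficients in the Bernstein basis. Let $\mu_\theta$ be the law of $\mathbf b_\theta(\mathbf t)$ for $\mathbf t$ uniform on the simplex $\Delta^{M-1}$.

Throughout, the prior has a continuous positive density that decays faster than every power of $\|\theta\|$. The Gaussian priors of Tanaka et al. are examples.

Given data $\mathbf x_{1:n}$, WABC draws $\theta$ from the prior and $\mathbf y_1,\dots,\mathbf y_n$ independently from $\mu_\theta$. It accepts $\theta$ if
$$d_{\rm W}(\mathbf x_{1:n},\mathbf y_{1:n})^2=\min_{\pi\in S_n}\frac1n\sum_{l=1}^n|\mathbf x_l-\mathbf y_{\pi(l)}|^2\le\delta^2 .$$
We write $p_{\rm accept}$ for the probability of this event, and $\mathbb P_\delta$, $\mathbb E_\delta$ for probability and expectation conditional on it.

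**Theorem 1 (Tanaka et al., 2021, Theorems 3 and 4).** *For distinct data points, a likelihood that is three times continuously differentiable in the data, and $h$ with finite posterior mean,*
$$\mathbb E_\delta[h]=\mathbb E_{\rm posterior}[h]+C_h(\mathbf x_{1:n})\delta^2+O(\delta^3),\qquad p_{\rm accept}=n!\,p(\mathbf x_{1:n})\,|B^{nM}_{\sqrt n\delta}|\,(1+o(1)).$$

Here $p$ is the marginal density and $|B^{nM}_{\sqrt n\delta}|$ is the volume of a ball of radius $\sqrt n\delta$ in $\mathbb R^{nM}$. We quote this theorem only for comparison.

### 2.2 Polynomial fronts

**Assumption A.** We have $M=2$, a monic polynomial $g$ of degree $m$ with $2\le m<D$, and an invertible affine map $A$ of $\mathbb R^2$. The data are $\mathbf x_l=A(\xi_l,g(\xi_l))$, where $\xi_1,\dots,\xi_n$ are distinct and $n>mD$.

Under this assumption we identify $\Delta^1$ with $[0,1]$ and write
$$A^{-1}\mathbf b_\theta(t)=(u(t),v(t)),\qquad u(t)=\sum_{i=0}^Da_it^i .$$
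The coefficients of $(u,v)$ are affine coordinates for $\theta$. The curve lies on the front when $v=g(u)$, which is possible exactly when $\deg u\le D/m$. The polynomial $u$ determines how mass is spread along the front.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to positive constants for all small $\delta$. The constants may depend on the degree, the front, the data and the prior.

## 3 Wasserstein ABC and the Limits of its Convergence

All proofs are in the Appendix.

### 3.1 Acceptance rate

For $D\ge3$, put
$$j_D=\Big\lfloor\frac{D+2}5\Big\rfloor,\qquad \lambda_D=\frac{2D+1}5-\kappa_D,\qquad 
\kappa_D=\begin{cases}1/(5D)&D\equiv3,4\pmod 5,\\ 1/(5D+5)&D\equiv0,1\pmod5,\\ 0&D\equiv2\pmod 5.\end{cases}$$

**Theorem 2.** *Under Assumption A with $m=2$,*
$$p_{\rm accept}\asymp\begin{cases}\delta^{\,n+D+1+\lambda_D}\,\log^2(1/\delta)&D\equiv2\pmod5,\\ \delta^{\,n+D+1+\lambda_D}&\text{otherwise.}\end{cases}$$

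Forcing $\deg u\le D/2$ takes about $D/2$ equations. The exponent $\lambda_D$ is only about $2D/5$, because degenerate curves have more nearby curves that almost fit.

### 3.2 Bias

Let $h_D(\theta)=\sum_{i>j_D}a_i^2$, a quadratic function of the control points.

**Theorem 3.** *Under Assumption A with $m=2$, we have $\mathbb E_\delta[h_D]\to0$ and $\mathbb E_\delta[a_{j_D}^2]\gtrsim1$. Moreover:*

1. *$\mathbb E_\delta[h_D]\gtrsim\delta^{2/D}$ for every $D\ge3$;*
2. *$\mathbb E_\delta[h_D]\asymp\delta^{2/3}$ for $D=3$;*
3. *$\mathbb E_\delta[h_D]\asymp1/\log(1/\delta)$ for $D\equiv2\pmod5$.*

The exact posterior is defined only almost everywhere, so we measure the bias from the limiting value $0$. Any other reference value would give a bias that does not tend to zero. The lower bounds also hold against the exact posterior on sets of positive probability.

**Corollary 1.** *In the setting of Theorem 3, let $b(\delta)=1/\log(1/\delta)$ if $D\equiv2\pmod5$, and $b(\delta)=\delta^{2/D}$ otherwise. There is $c>0$ such that, for every small $\delta$,*
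$$\mathbb E_\delta[h_D\mid\tilde{\mathbf x}_{1:n}]-\mathbb E_{\rm posterior}[h_D\mid\tilde{\mathbf x}_{1:n}]\ge c\,b(\delta)$$
*on a set of data $\tilde{\mathbf x}_{1:n}$ that has positive marginal probability and lies within distance $\delta$ of $\mathbf x_{1:n}$.*

For $D=7$, therefore, no bias bound $C\delta^\alpha$ with $\alpha>0$ holds uniformly on bounded sets of data, even after a null set is discarded.

### 3.3 Wrong limits

On a parabola the model allows $\deg u\le D/2$, but WABC retains only degree about $D/5$. On fronts of higher degree it retains only degree one, however large $D$ is.

**Theorem 4.** *Under Assumption A with $m\ge3$ and $D\ge2m$, there is $c>0$ such that $\mathbb E_\delta\big[\sum_{i\ge2}a_i^2\big]\lesssim\delta^c$.*

The distribution that generated the data can be among those discarded. Let $W_2$ be the 2-Wasserstein distance between laws.

**Theorem 5.** *Let $A$ be an invertible affine map of $\mathbb R^M$, and define $\theta_*$ in one of the following ways.*

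1. *$M=2$, $g$ is monic of degree $m\ge2$, $D\ge2m$, and $\mathbf b_{\theta_*}=A(u_*,g(u_*))$, where $\deg u_*=\lfloor D/m\rfloor$ and $u_*'>0$ on $[0,1]$.*
2. *$M\ge3$, $D=4$, and $\mathbf b_{\theta_*}(\mathbf t)=A\big(t_1+t_1^2,\ t_2,\dots,t_{M-1},\ (t_1+t_1^2)^2\big)$.*

*There are $c>0$ and $n_0$ such that, for every $n\ge n_0$ and almost every i.i.d. sample of size $n$ from $\mu_{\theta_*}$,*
$$\lim_{\delta\to0}\mathbb P_\delta\big(W_2(\mu_\theta,\mu_{\theta_*})\le c\big)=0 .$$

The radius $c$ does not depend on $n$.

**Remark.** For fixed $n$, all $p$-Wasserstein distances between samples are comparable. Since $p_{\rm accept}$ changes by a bounded factor when $\delta$ is doubled, Theorems 2 and 3 hold for each of these distances.

## 4 Examples

### 4.1 Benchmark fronts

Schaffer's front $(\xi^2,(\xi-2)^2)$ satisfies Assumption A with $g(\xi)=\xi^2$ and $A(y_1,y_2)=(y_2,\,y_2-4y_1+4)$. The fronts of ZDT1 and ZDT2 (Zitzler et al., 2000) are also arcs of parabolas. For all three, Theorems 2 and 3 give the following values.

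| $D$ | largest $\deg u$ on the front | $\deg u$ retained | order of $p_{\rm accept}/\delta^n$ | bias of $h_D$ |
|---|---|---|---|---|
| 3 | 1 | 1 | $\delta^{16/3}$ | $\asymp\delta^{2/3}$ |
| 4 | 2 | 1 | $\delta^{27/4}$ | $\gtrsim\delta^{1/2}$ |
| 7 | 3 | 1 | $\delta^{11}\log^2(1/\delta)$ | $\asymp1/\log(1/\delta)$ |
| 8 | 4 | 2 | $\delta^{99/8}$ | $\gtrsim\delta^{1/4}$ |
| 12 | 6 | 2 | $\delta^{18}\log^2(1/\delta)$ | $\asymp1/\log(1/\delta)$ |

### 4.2 Discussion

**Computation time.** In a smooth model with $M=2$, Theorem 1 gives bias $\epsilon$ with $O(\epsilon^{-n})$ trials per accepted sample. On Schaffer's front, the number needed for $h_D$ is of order $\epsilon^{-3n/2-8}$ when $D=3$. It is $\exp(\Theta(1/\epsilon))$ when $D=7$.

**Scope.** Our results concern the rejection sampler with a fixed prior, which is the inner step of the algorithm of Tanaka et al. They do not cover its repeated refitting of the prior, or thresholds chosen as a function of $n$. They do not exclude a $\delta^2$ bias at generic data with a data-dependent constant. In Theorem 5, the error is in the distribution, and the front may still be well approximated as a set.

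## 5 Conclusion

For exact data on a parabola, we have found the order of the WABC acceptance rate in every degree $D\ge3$ and shown that the bias can decay logarithmically. We have also given well-specified examples, for every $M\ge2$, in which a vanishing threshold eliminates the true distribution. The exact exponents for $M\ge3$ remain open.

## References

- M. Aoyagi and S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks* 18, 2005.
- S. Barber, J. Voss and M. Webster. The rate of convergence for approximate Bayesian computation. *Electron. J. Stat.* 9, 2015.
- E. Bernton, P. E. Jacob, M. Gerber and C. P. Robert. Approximate Bayesian computation with the Wasserstein distance. *J. R. Stat. Soc. B* 81, 2019.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- D. J. Jin. Singular equilibrium and selection of narratives. arXiv:2610.11615, 2026.
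- K. Kobayashi, N. Hamada, A. Sannai, A. Tanaka, K. Bannai and M. Sugiyama. Bézier simplex fitting: describing Pareto fronts of simplicial problems with small samples in multi-objective optimization. *AAAI*, 2019.
- R. C. Mason. *Diophantine Equations over Function Fields*. Cambridge University Press, 1984.
- W. W. Stothers. Polynomial identities and Hauptmoduln. *Quart. J. Math.* 32, 1981.
- A. Tanaka, A. Sannai, K. Kobayashi and N. Hamada. Approximate Bayesian computation of Bézier simplices. arXiv:2104.04679, 2021.
- S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
- E. Zitzler, K. Deb and L. Thiele. Comparison of multiobjective evolutionary algorithms: empirical results. *Evol. Comput.* 8, 2000.

## Appendix A. Proof

We use the following standard facts (Bochnak et al., 1998, Chapters 2 and 9).

- Sets defined by first-order formulas over the reals are semialgebraic.
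- A positive semialgebraic function of $R$ is at least $R^{-C}$ for some $C$ and all large $R$.
- Semialgebraic maps do not increase dimension.
- The number of nondegenerate solutions of a square polynomial system is bounded in terms of its degrees (Bézout).

### A.1 Definitions

Assumption A is in force until the proof of Theorem 5. Put $r=\lfloor D/m\rfloor$ and $\Lambda=\log_2(1/\delta)$. For a polynomial $f$, let $[t^k]f$ be its $k$-th coefficient, $\operatorname{ord}f$ its order of vanishing at $0$, and $\|f\|$ its largest absolute coefficient. Let $\mathcal P_s$ be the space of real polynomials of degree at most $s$. Constants $c,C>0$ may change from line to line.

**Definition 1.** For $w\ge0$, let $Z_\delta[w]=p_{\rm accept}\,\mathbb E_\delta[w]$. For $D<k\le mD$, let $Q_k(a)=[t^k]g(u)$. Define
$$\Omega_\delta(R)=\big\{(a,t_{1:n})\in[-R,R]^{D+1}\times[0,1]^n:\ |u(t_l)-\xi_l|\le\delta\ \ \forall l,\quad |Q_k|\le\delta\ \ \forall k\big\}.$$

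**Definition 2 (rescaling).** For real $(p,q)$, put $\eta=2^{-p}$ and $\varepsilon=2^{-q}$. Define $\beta(t)=\sum_i\beta_it^i$ by $u(t)=\eta^{-1}\beta(\varepsilon t)$. Then
$$a_i=2^{p-iq}\beta_i,\qquad Q_k=2^{mp-kq}G_k,\qquad\text{where } G_k=[t^k]\,\eta^mg(\beta/\eta).$$
Each $G_k$ is a polynomial in $(\eta,\beta)$ and equals $[t^k]\beta^m$ at $\eta=0$.

**Definition 3.** A polynomial $\beta\in\mathcal P_D$ is *mixed* if $1\le\operatorname{ord}\beta\le r<\deg\beta$. In that case $J(\beta)$ is the least $k>D$ with $[t^k]\beta^m\ne0$.

**Definition 4.** On the cone $\mathcal C=\{p\ge q\ge0\}$, let
$$\Phi_\Lambda(p,q)=\sum_{i=1}^D(iq-p)_++\sum_{k=D+1}^{mD}(\Lambda+mp-kq)_+,\qquad\Phi=\Phi_1 .$$

We have $\Phi_\Lambda(p,q)=\Lambda\Phi(p/\Lambda,q/\Lambda)$. The function $\Phi$ is convex and piecewise affine. Its terms $i=D$ and $k=D+1$ show that its sublevel sets in $\mathcal C$ are bounded.

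### A.2 Lemmas

The first lemma removes $v$ and the prior.

**Lemma 1.** *Let $w(a)\ge0$ have polynomial growth.*

1. *There is $C$ such that $Z_{C\delta}[w]\gtrsim\delta^{D+1}\int_{\Omega_\delta(R)}w$ for each fixed $R$.*
2. *Suppose that $\alpha,\nu\ge0$ and $\int_{\Omega_\delta(R)}w\le R^C\delta^\alpha\Lambda^\nu$ whenever $R\ge2$ and $\delta\le R^{-C}$. Then $Z_\delta[w]\lesssim\delta^{D+1+\alpha}\Lambda^\nu$.*

*Proof.* Acceptance is a union of $n!$ events with the same $w$-weighted probability. So it suffices to consider the event $\sum_l|\mathbf b_\theta(t_l)-\mathbf x_l|^2\le n\delta^2$.

(1) Let $(a,t_{1:n})\in\Omega_\delta(R)$, and let $v$ be within $\delta$ of the truncation of $g(u)$ at degree $D$. Then the event holds with threshold $C\delta$. These $v$ have volume $(2\delta)^{D+1}$, and the prior density is bounded below on bounded sets.

(2) Suppose that the event holds and $\|u\|,\|v\|\le R$, with $R\ge2$. Then $u(t_l)-\xi_l$ and $v(t_l)-g(u(t_l))$ are $O(\delta)$. The $\xi_l$ are distinct, so for small $\delta$ the $t_l$ are $c/R$-separated. Since $n>mD$, Lagrange interpolation gives $\|v-g(u)\|\le R^{C'}\delta$. Thus $(a,t_{1:n})\in\Omega_{R^{C'}\delta}(R)$, and given $u$, the polynomial $v$ lies in a set of volume $(2R^{C'}\delta)^{D+1}$.

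Now split the parameter space into dyadic shells of radius $R$. For $R\le\delta^{-c}$ with $c$ small, the hypothesis applies, and the decay of the prior makes the powers of $R$ summable. The remaining shells contribute less than any power of $\delta$. ∎

The next lemma shows that the rescaled equations are nondegenerate.

**Lemma 2.** *Let $\beta$ be mixed, $j=\operatorname{ord}\beta$ and $J=J(\beta)$. Then the linear map*
$$\operatorname{span}(t^j,\dots,t^D)\ni f\longmapsto\big([t^k]\,\beta^{m-1}f\big)_{D<k<J}$$
*is surjective.*

*Proof.* Write $\beta=t^jB$, and put $d=D-j$, $e=D-mj\ge0$ and $L=J-mj$. Let $V$ be the truncation of $B^m$ at degree $e$. Then $B(0)V(0)\ne0$, and $B^m/V-1$ has order exactly $L$. Differentiating $B^m/V$ shows that
$$W=V\cdot mtB'-B\cdot tV'$$
has order exactly $L$. Also, $W$ belongs to $U=V\mathcal P_d+B\mathcal P_e$.

Write $B=HB_1$ and $V=HV_1$ with $B_1,V_1$ coprime, so that $H(0)\ne0$. Consider the map $(f_1,f_2)\mapsto V_1f_1+B_1f_2$ on $\mathcal P_d\times\mathcal P_e$. Its kernel consists of polynomial multiples of $(B_1,-V_1)$ and has dimension $\min(d-\deg B_1,\,e-\deg V_1)+1$. By counting dimensions, its image is all of $\mathcal P_s$, where $s=\max(d+\deg V_1,\,e+\deg B_1)$. Hence $U=H\mathcal P_s$.

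The polynomial $W/H\in\mathcal P_s$ has order $L$, so $s\ge L$. Therefore $U$ maps onto $\mathbb R[t]/(t^L)$. In this ring $B$ is a unit and $V=B^m$, so $B^{m-1}\mathcal P_d+\mathcal P_e$ also maps onto it. Thus the coefficients of $B^{m-1}f_1$ in degrees $e+1,\dots,L-1$ can be prescribed freely. Take $f=t^jf_1$. ∎

We now bound volumes from above by a linear program.

**Lemma 3.** *Let $1\le i_0\le D$ and $\gamma\in\{0,2\}$. Suppose that $\psi=\Phi+\gamma(i_0q-p)_+$ attains its minimum $\mu$ over $\mathcal C$ on a set of dimension $\nu$. There is $C$ such that, for $R\ge2$ and $\delta\le R^{-C}$,*
$$\int_{\Omega_\delta(R)}|a_{i_0}|^\gamma\le R^C\delta^{n+\mu}\Lambda^\nu .$$
*Consequently, $Z_\delta[|a_{i_0}|^\gamma]\lesssim\delta^{n+D+1+\mu}\Lambda^\nu$.*

*Proof.* **Step 1: cells.** Since $\xi_1\ne\xi_2$, there is $c_0\in(0,1]$, independent of $R$, such that $\max_{i\ge1}|a_i|\ge c_0$ on $\Omega_\delta(R)$ for small $\delta$. The *cell* of $(p,q)$ is the set of $a$ for which
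$$\max_{1\le i\le r}|\beta_i|\quad\text{and}\quad\max_{r<i\le D}|\beta_i|\quad\text{both lie in }[2^{-2D-2}c_0,\ c_0].$$
For almost every $a$, the ratio of the second maximum to the first increases continuously from $0$ to $\infty$ with $q$. So both maxima equal $2^{-D-1}c_0$ for some real $(p,q)$. After rounding, we see that the cells with $(p,q)\in\mathbb Z^2$ cover almost every $a$.

If $q\ge0$ and the cell meets $\Omega_\delta(R)$, then $c_0\le2^{p-q}c_0$, and so $p\ge q$.

Put $s_i=\min(1,\varepsilon^i/\eta)$ and $\rho_i=\min(1,\eta/\varepsilon^i)$. We use the coordinates $z_i=a_i/s_i$, so that $\beta_i=\rho_iz_i$ and $|z_i|=\max(|a_i|,|\beta_i|)$. Let $F_l=u(t_l)-\xi_l$.

**Step 2: a uniform Jacobian bound.** We claim that for each $R\ge2$ there is $\omega\in(0,1]$ with the following property.

> Let $(p,q)\in\mathbb R^2$ and $D<J\le mD+1$. Suppose that $(a,t_{1:n})\in\Omega_\omega(R)$, that $a$ lies in the cell of $(p,q)$, and that $|G_k|\le\omega$ for $D<k<J$. Then $\varepsilon\le1$, and the Jacobian of $(F_1,\dots,F_n,G_{D+1},\dots,G_{J-1})$ with respect to $(z,t_{1:n})$ has a minor that uses all rows and has absolute value at least $\omega$.

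Otherwise, take counterexamples with $\omega\to0$. Pass to a subsequence on which $J$ is constant and all $a_i,t_l,s_i,\rho_i$, as well as $\beta_1,\dots,\beta_D$, converge. Denote limits by bars.

We have $\bar u(\bar t_l)=\xi_l$, so the $\bar t_l$ are distinct and $\bar u$ is not constant. Also $\deg g(\bar u)\le D$, so $d=\deg\bar u$ satisfies $1\le d\le r$.

The cell condition says that $\max_{i>r}|a_i|\varepsilon^{r-i}$ and $\max_{1\le i\le r}|a_i|\varepsilon^{r-i}$ are comparable. If $\varepsilon$ stayed away from $0$ along a subsequence, the first would tend to $0$ and the second would not. Hence $\varepsilon\to0$. By Step 1, $\eta\le\varepsilon\to0$, and so $\beta_0=\eta a_0\to0$. Thus $\bar\beta$ is mixed and $J\le J(\bar\beta)$.

Let $j=\operatorname{ord}\bar\beta$. The ratio $\varepsilon^j/\eta=a_j/\beta_j$ is bounded. Therefore $\bar\rho_i>0$ for $i\ge j$ and $\bar a_i=0$ for $i>j$, which gives $d\le j$. The ratio $\eta/\varepsilon^d=\beta_d/a_d$ is also bounded. Therefore $\bar s_i=1$ and $\bar\rho_i=0$ for $i<d$.

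The Jacobians converge to the matrix with entries
$$\frac{\partial F_l}{\partial t_l}=\bar u'(\bar t_l),\qquad\frac{\partial F_l}{\partial z_i}=\bar s_i\,\bar t_l^{\,i},\qquad\frac{\partial G_k}{\partial z_i}=m\bar\rho_i\,[t^k]\big(\bar\beta^{m-1}t^i\big),$$
and zeros elsewhere. The columns of $t_1,\dots,t_n,z_0,\dots,z_{d-1}$ vanish in the $G$ rows. They have rank $n$ in the $F$ rows, because at most $d-1$ of the $\bar t_l$ are critical points of $\bar u$, and $\mathcal P_{d-1}$ interpolates arbitrary values at those points. By Lemma 2, the columns of $z_j,\dots,z_D$ have full rank in the $G$ rows. So the limit has full row rank. This contradiction proves the claim.

Written in terms of $(\eta,\varepsilon)$, the property is a first-order condition on $(R,\omega)$. It persists when $R$ or $\omega$ decreases. We may therefore take $\omega=R^{-C}$.

**Step 3: the volume of a cell.** Let $\delta\le\omega$, and consider a cell that meets $\Omega_\delta(R)$. The claim with $J=D+1$, together with Step 1, gives $(p,q)\in\mathcal C$. On the intersection we have $|z_i|\le R$, $|F_l|\le\delta$ and
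$$|G_k|\le e_k:=2^{-(\Lambda+mp-kq)}.$$
The $e_k$ are nondecreasing, so the indices with $e_k\le\omega$ form a range $D<k<J$.

Apply the claim with this $J$, and split the intersection according to which minor is at least $\omega$. On each piece, complete $(F,G)$ to a square polynomial map by adjoining the coordinates not used in the minor. By the area formula and Bézout's bound, the $(z,t_{1:n})$-volume of the intersection is at most
$$C\omega^{-1}R^{D+1}\delta^n\prod_{D<k<J}e_k\le R^{C}\delta^n\prod_{k=D+1}^{mD}\min(1,e_k).$$
Returning from $z$ to $a$ multiplies the volume by $\prod_is_i$, and $|a_{i_0}|\le Rs_{i_0}$. So the cell contributes at most $R^C\delta^n2^{-\Lambda\psi(p/\Lambda,\,q/\Lambda)}$ to the integral.

**Step 4: summation.** Let $S$ be the compact polytope of minimizers of $\psi$. As $\psi$ is convex and piecewise affine, $\psi\ge\mu+c\operatorname{dist}(\cdot,S)$ on $\mathcal C$. The sum of $2^{-c\operatorname{dist}((p,q),\Lambda S)}$ over $\mathbb Z^2$ is $O(\Lambda^\nu)$. This proves the first bound, and Lemma 1 gives the second. ∎

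The last lemma supplies matching lower bounds.

**Lemma 4.** *Let $\beta^*$ be mixed, $j=\operatorname{ord}\beta^*$ and $D<J\le J(\beta^*)$. There is $K$ such that, for small $\delta$ and all real $(p,q)$ with*
$$p\ge q,\qquad(j-\tfrac12)q\le p\le jq,\qquad\Lambda+mp\le Jq,$$
*there is a set $T(p,q)\subset\Omega_{K\delta}(K)$ of volume $\gtrsim\delta^n2^{-\Phi_\Lambda(p,q)}$. On this set, $|a_i|\asymp1$ for $i<j$, and $|a_i|\asymp2^{p-iq}$ whenever $\beta_i^*\ne0$. All constants are uniform in $(p,q)$.*

*Proof.* The conditions give $p\ge q\ge\Lambda/(J-m)\to\infty$. Let $(a_0,\dots,a_{j-1})$ range over a fixed compact box that avoids the coordinate hyperplanes. Let $\beta_{\ge j}=(\beta_j,\dots,\beta_D)$ range over a small fixed neighborhood of $\beta^*_{\ge j}$. Then $a_j$ is bounded, while $\eta$, the $\beta_i$ with $i<j$, and the $a_i$ with $i>j$ tend to $0$ uniformly.

We can arrange that $u(0)<\min_l\xi_l-1$ and $u(1)>\max_l\xi_l+1$. If $j\ge2$, choose the box with $a_0$ very negative and $a_1$ large enough. If $j=1$, then $p=q$ and $a_1=\beta_1$, and we replace $\beta^*$ at the outset by a suitable scalar multiple. Since $u'$ is bounded, the $t_{1:n}$ with $|u(t_l)-\xi_l|\le\delta$ for all $l$ then have volume $\gtrsim\delta^n$.

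By Lemma 2, the map $(G_k)_{D<k<J}$ vanishes at $(\eta,\beta)=(0,\beta^*)$ and is a submersion there in the variables $\beta_{\ge j}$. Apply the implicit function theorem with parameters $(\eta,\beta_0,\dots,\beta_{j-1})$. With $e_k$ as in Lemma 3, the conditions $|G_k|\le\min(1,e_k)$ for $D<k<J$ hold on a set of $\beta_{\ge j}$ of volume $\gtrsim\prod_{D<k<J}\min(1,e_k)$.

On this set, $|Q_k|\le\delta$ for $k<J$. For $k\ge J$, we have $2^{mp-kq}\le\delta$ and $G_k$ is bounded, so $|Q_k|\le K\delta$. Finally, passing from $\beta_{\ge j}$ to $a_{\ge j}$ multiplies volume by $\prod_{i\ge j}2^{p-iq}$. The terms of $\Phi_\Lambda$ with $i<j$ or $k\ge J$ vanish, so the product of these factors is the stated volume. ∎

### A.3 Theorems

**Proof of Theorem 2.** Put $j=j_D$ and $\kappa=\kappa_D\le1/15$. Define $J$ by the table below, and let
$$N=\binom{D-j+1}2+\binom{J-D}2,\qquad\sigma=2\lambda_D-(D-j),\qquad\tau=\lambda_D-(J-D-1).$$

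| $D$ | $J$ | $J-2j$ | $N$ | $\sigma$ | $\tau$ |
|---|---|---|---|---|---|
| $5j-2$ | $7j-2$ | $D$ | $(2j-1)(5j-1)$ | $4/5-2\kappa$ | $2/5-\kappa$ |
| $5j-1$ | $7j-1$ | $D$ | $j(10j-3)$ | $3/5-2\kappa$ | $4/5-\kappa$ |
| $5j$ | $7j+1$ | $D+1$ | $j(10j+3)$ | $2/5-2\kappa$ | $1/5-\kappa$ |
| $5j+1$ | $7j+2$ | $D+1$ | $(2j+1)(5j+1)$ | $1/5-2\kappa$ | $3/5-\kappa$ |
| $5j+2$ | $7j+3$ | $D+1$ | $(2j+1)(5j+3)$ | $0$ | $1$ |

In each row $N/(J-2j)=\lambda_D$.

*Upper bound.* Since $\sigma,\tau\in[0,1]$, a term-by-term comparison gives $\Phi\ge\Psi$, where
$$\Psi=\sum_{i>j}(iq-p)+\sigma(jq-p)+\sum_{D<k<J}(1+2p-kq)+\tau(1+2p-Jq).$$
This affine function has constant term $\lambda_D$ and no $p$ term. At the point $P=(j,1)/(J-2j)$, we have $\Phi=\Psi=N/(J-2j)=\lambda_D$. So $\Psi$ has no $q$ term either, and $\min\Phi=\lambda_D$.

In the first four rows $\sigma,\tau\in(0,1)$. Equality $\Phi=\Psi$ then forces $p=jq$ and $1+2p=Jq$, so the set of minimizers is $S=\{P\}$. In the last row it is the nondegenerate quadrilateral
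$$S=\{jq\le p\le(j+1)q,\quad Jq\le1+2p\le(J+1)q\}.$$
Lemma 3 with $\gamma=0$ gives the upper bound.

*Lower bound.* For an integer $1\le s\le D/2$, put $d=D-s+1$ and
$$\beta^{(s)}(t)=\sum_{i=s}^{d}\binom{1/2}{d-i}t^i .$$
This polynomial is mixed of order $s$, and its coefficients of $t^s$ and $t^{s+1}$ are nonzero. It differs from the Laurent series $t^d(1+1/t)^{1/2}$ only in degrees below $s$. So its square differs from $t^{2d}+t^{2d-1}$ only in degrees at most $d+s-1=D$. Hence $J(\beta^{(s)})=2D-2s+1$.

In the first four rows $J\le2D-2j+1$. Apply Lemma 4 with $\beta^{(j)}$ at the point $\Lambda P$, and then Lemma 1.

In the last row $J+1=7j+4\le8j+3=J(\beta^{(j+1)})$. So Lemma 4 applies, with $\beta^{(j+1)}$ and $J+1$, at every integer point of $\Lambda S$ with $p\ge(j+\frac12)q$. There are $\asymp\Lambda^2$ such points, and each set $T(p,q)$ has volume $\gtrsim\delta^{n+\lambda_D}$. These sets have bounded overlap, because $a_{j+1}$ and $a_{j+2}$ determine $(p,q)$ up to a bounded error. Lemma 1 completes the proof. ∎

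**Proof of Theorem 3.** Keep the notation above. On all the sets $T$ just used, $|a_j|\asymp1$. So $\mathbb E_\delta[a_j^2]\gtrsim1$.

Suppose first that $D\not\equiv2\pmod 5$. For $i>j$ we have $iq-p>0$ at $P$, so the minimum of $\Phi+2(iq-p)_+$ exceeds $\lambda_D$. Lemma 3 and Theorem 2 give $\mathbb E_\delta[h_D]\to0$. On $T(\Lambda P)$ we have
$$a_{j+1}^2\asymp\delta^{2/(J-2j)}\ge\delta^{2/D},$$
which proves (1) in this case.

For $D=3$, we have $Q_4=a_2^2+2a_1a_3$, $Q_5=2a_2a_3$ and $Q_6=a_3^2$. Thus $a_2^3=a_2Q_4-a_1Q_5$, and $h_3\le(2R\delta)^{2/3}+\delta$ on $\Omega_\delta(R)$. The volume bound of Lemma 3, with Lemma 1 and Theorem 2, gives $\mathbb E_\delta[h_3]\lesssim\delta^{2/3}$. This proves (2).

Now let $D\equiv2\pmod5$. For $i>j+1$, the minimum of $\Phi+2(iq-p)_+$ again exceeds $\lambda_D$. For $i=j+1$ it equals $\lambda_D$, and it is attained exactly on the edge $p=(j+1)q$ of $S$. By Lemma 3,
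$$Z_\delta[h_D]\lesssim\delta^{n+D+1+\lambda_D}\Lambda .$$
The corresponding edge of $\Lambda S$ contains $\asymp\Lambda$ integer points, and $|a_{j+1}|\asymp1$ on their sets $T(p,q)$. So the reverse inequality also holds. Dividing by $p_{\rm accept}$ proves (3), and hence the remaining case of (1). ∎

**Proof of Corollary 1.** Let $Z$ refer to the data $\mathbf x_{1:n}$. If $d_{\rm W}(\tilde{\mathbf x}_{1:n},\mathbf x_{1:n})\le\delta/2$, the triangle inequality and Theorems 2 and 3 give
$$\mathbb E_\delta[h_D\mid\tilde{\mathbf x}_{1:n}]\ge Z_{\delta/2}[h_D]/Z_{2\delta}[1]\ge2c\,b(\delta).$$
Choose $0<\delta'\le\delta/2$ with $\mathbb E_{\delta'}[h_D\mid\mathbf x_{1:n}]<c\,b(\delta)$. The ball of radius $\delta'$ about $\mathbf x_{1:n}$ has marginal probability $Z_{\delta'}[1]>0$. By the tower property, the marginal average of the exact posterior mean over this ball is $\mathbb E_{\delta'}[h_D\mid\mathbf x_{1:n}]$. So the exact posterior mean is below $c\,b(\delta)$ on a subset of positive probability. ∎

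**Proof of Theorem 4.** Let $e=\lfloor(D-1)/2\rfloor$ and
$$\beta^*=t\Big(1+\tfrac1mt^e+\tbinom{1/m}2t^{2e}\Big).$$
This polynomial is mixed of order $1$, and $(\beta^*)^m=t^m+t^{m+e}+O(t^{m+3e})$. Since $m+e\le D$, we have $J(\beta^*)\ge m+3e$.

From $e\ge(D-2)/2$, $m\ge3$ and $D\ge6$ we get
$$3e(3e+1)-(D-m)(D-m+1)-D(D-1)\ge D(D-6)/4\ge0 .$$
This says that $\sum_{k=D+1}^{m+3e}(k-m)\ge\binom D2$. So there are an integer $J$ with $D<J\le m+3e$ and $\tau\in(0,1]$ such that
$$\sum_{D<k<J}(k-m)+\tau(J-m)=\binom D2 .$$
Put $\lambda=J-D-1+\tau$. Then $\lambda(J-m)\ge\binom D2$ and $J-m<3D/2$, so $m\lambda>D-1$. Term by term,
$$\Phi\ge\sum_{i\ge2}(iq-p)+\sum_{D<k<J}(1+mp-kq)+\tau(1+mp-Jq)=\lambda+(m\lambda-D+1)(p-q),$$
with equality at $P=(1,1)/(J-m)$.

Hence $\min_{\mathcal C}\Phi=\lambda$, and every minimizer has $p=q$. The origin is not a minimizer, since $J<mD$ gives $\Phi(0,0)=mD-D>\lambda$. So for $i\ge2$, the minimum of $\Phi+2(iq-p)_+$ exceeds $\lambda$. Lemma 3 gives $Z_\delta[a_i^2]\lesssim\delta^{n+D+1+\lambda+c}$. Lemma 4 at $\Lambda P$ and Lemma 1 give $p_{\rm accept}\gtrsim\delta^{n+D+1+\lambda}$. ∎

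**Proof of Theorem 5, case 1.** For $n>mD$, Assumption A holds almost surely. Let $j=j_D$ if $m=2$, and $j=1$ otherwise. In both cases $j<\deg u_*$. By Theorems 3 and 4, $\sum_{i>j}|a_i|\to0$ in $\mathbb P_\delta$-probability.

Let $t$ be uniform on $[0,1]$. The laws of $f(t)$ with $f\in\mathcal P_j$ form a $W_2$-closed set, because second moments bound coefficients. The law of $u_*(t)$ is not in this set. Indeed, it has a bounded density, so any polynomial $f$ with this law has no critical point in $[0,1]$. Then $f$ is monotone and equals $u_*(t)$ or $u_*(1-t)$, so $\deg f>j$.

Let $\gamma_0>0$ be the distance from the law of $u_*(t)$ to this set. The first coordinate of $A^{-1}$ is Lipschitz, so
$$W_2(\mu_\theta,\mu_{\theta_*})\ge c_A\Big(\gamma_0-\sum_{i>j}|a_i|\Big)$$
for some $c_A>0$. Take $c=c_A\gamma_0/2$. ∎

**Proof of Theorem 5, case 2.** Put $k=M-1\ge2$, and regard the simplex as $\Delta\subset\mathbb R^k$. Write $A^{-1}\mathbf b_\theta=(u,v)$ with $u=(u_1,\dots,u_k)$, and let $\xi_l$ be the first $k$ coordinates of $A^{-1}\mathbf x_l$. Let $n_i=\binom{k+i-1}i$ be the number of monomials of degree $i$, and put $N=n_0+\dots+n_4$.

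*Parameters near the true law.* The sets $K_c=\{\theta:W_2(\mu_\theta,\mu_{\theta_*})\le c\}$ are compact and decrease to $K_0$ as $c\to0$. On $K_0$ we have $v=u_1^2$, so $\deg u_1\le2$. An affine $u_1$ would have a piecewise polynomial distribution function, whereas
$$\Pr(t_1+t_1^2>s)=\Big(\frac{3-\sqrt{1+4s}}2\Big)^k\qquad(0<s<2).$$
So $\deg u_1=2$. Also $|\det\nabla u|\ge1$ on $\Delta$. Otherwise $u$ would shrink the volume of some open set, although its law has density at most $1/\operatorname{vol}\Delta$.

Write $u_1=f+w$, where $w$ collects the terms of degrees $3$ and $4$. The part of $u_1^2$ above degree $4$ is $(2fw+w^2)_{>4}$. The linear map $w\mapsto(fw)_{>4}$ is injective when $\deg f=2$. By compactness, we can fix $c>0$, independent of $n$, such that on $K_c$
$$|\det\nabla u|\ge\tfrac12\ \text{ on }\Delta,\qquad\|w\|\le C\,\|(u_1^2)_{>4}\|. \tag{1}$$

*Generic data.* Call $\xi_{1:n}$ exceptional if $\xi_l=u(\mathbf t_l)$ for some $u$ of degree at most $4$ and some points $\mathbf t_l$ at which a common nonzero polynomial of degree at most $8$ vanishes. Exceptional data form a semialgebraic set of dimension at most $n(k-1)+C_k$, where $C_k$ depends only on $k$. The $\xi_l$ have a density, so for $n>C_k$ the data are almost surely not exceptional.

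For such data, compactness gives
$$\|Y\|\le C\max_l|Y(\mathbf t_l)|\tag{2}$$
for every polynomial $Y$ of degree at most $8$, whenever $\theta\in K_c$, $\mathbf t_l\in\Delta$, and all $|u(\mathbf t_l)-\xi_l|$ are small enough.

*Upper bound on $K_c$.* As in Lemma 1, we may fix the matching. On acceptance, $v-u_1^2$ is $O(\delta)$ at each $\mathbf t_l$. By (2), $\|v-u_1^2\|\lesssim\delta$, and by (1), $\|w\|\lesssim\delta$. By (1), the area formula and Bézout's bound, each $\mathbf t_l$ lies in a set of volume $\lesssim\delta^k$. Therefore
$$Z_\delta[1_{K_c}]\lesssim\delta^{\,nk+N+n_3+n_4}.$$

*Lower bound on acceptance.* Choose an affine bijection $u^0$ of $\mathbb R^k$ with every $\xi_l$ in the interior of $u^0(\Delta)$. Let $u$ range over a small fixed neighborhood of $u^0$, subject to one restriction: for $i=2,3,4$, the degree-$i$ part of $u_1$ has norm at most $c'\delta^{(i-1)/3}$. For small $c'$, we then have $\|(u_1^2)_{>4}\|\le c'\delta$. Let $v$ be within $c'\delta$ of the truncation of $u_1^2$ at degree $4$.

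Each $\xi_l$ has a preimage in $\Delta$ under $u$, and $u$ is uniformly Lipschitz. So each such $\theta$ is accepted with probability $\gtrsim\delta^{nk}$, and
$$p_{\rm accept}\gtrsim\delta^{\,nk+N+n_2/3+2n_3/3+n_4}.$$
Hence $\mathbb P_\delta(K_c)\lesssim\delta^{(n_3-n_2)/3}$. This tends to $0$, because $n_3>n_2$ for $k\ge2$. ∎
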